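# The limits of exponential expressivity at bounded curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field theory predicts that a chaotic random network stretches a curve exponentially while its curvature settles to a constant. We determine how far this prediction extends over an entire manifold at finite width $N$. We treat smooth, bounded, odd nonlinearities such as $\tanh$, with positive bias variance and a stable length map, and we allow skip connections in which each new layer carries a fraction $\delta\in[1/N,1]$ of the variance. Suppose the network stretches an input sphere by a factor superpolynomial in $N$ and multiplies its volume by $e^H$, with $H=o(N)$. We prove that the largest squared curvature is asymptotic to the mean field value plus an explicit multiple of $\delta H^2/N$. The excess comes from kinks made by single neurons. In this range, plain Gaussian networks keep their curvature bounded only up to volume $e^{O(\sqrt N)}$, which a circle reaches at depth of order $\sqrt N$. Random residual networks of the same width reach volume $e^{\Omega(N)}$ with nearly constant curvature and with distant parts of the manifold kept apart. Under these constraints no map does better, up to the constant in the exponent.

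## 1 Introduction

One explanation for the power of depth is geometric: successive layers can wind a simple manifold through a high dimensional space without creasing it. Poole, Lahiri, Raghu, Sohl-Dickstein and Ganguli [1] made this picture quantitative. In their mean field theory, a circle passing through a chaotic random network gains length exponentially, and its curvature converges to a fixed point.

That calculation follows one point of the circle at infinite width. A network of finite width has to bend exponentially many pieces of the curve with the same $N$ neurons, and this raises two questions. How much length, or volume, can a random network generate before some piece bends sharply? And can another random architecture of the same width generate more?

Later work extended the mean field geometry to higher dimensional manifolds [2], developed mean field theory for residual networks [3], and estimated expected lengths at finite width [4, 5]. For finitely many inputs, corrections to the infinite width limit are governed by the ratio of depth to width [6, 7, 8]. Uniform control over a manifold has been studied for random linear maps [9]. These results do not determine the largest curvature of a deep representation. The closest precedent we know is Gromov's construction of expanding maps from $\mathbb R^m$ into the unit ball of $\mathbb R^N$, $N\ge2m$, with curvature at most $\sqrt3+O(m/\sqrt N)$ [10]. His error term comes from the $\sqrt N$ threshold for Euclidean sections of $\ell_4^N$ [11].

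Here we answer both questions with one asymptotic formula, for spherical inputs and smooth bounded odd nonlinearities, under the assumptions of Sections 2 and 3. The $\ell_4$ norm again controls the curvature, with the logarithm of the volume in the role of the dimension. For the networks of [1], the formula shows that the curvature prediction for a circle stops being uniform at depth of order $\sqrt N$, although it stays correct at a typical point at all depths $\log N\ll D\ll N$. For residual networks, it gives examples that attain the optimal order of log volume.

## 2 Mean field geometry with and without skip connections

On $\mathbb R^N$ we use the inner product $\langle u,w\rangle=\frac1N\sum_iu_iw_i$ and its norm $\|\cdot\|$. Lengths and curvatures in this norm are the renormalized quantities of [1]. Consider the network

$$h^{l+1}=\sqrt{1-\delta}\,h^l+\sqrt\delta\,\big(W^l\phi(U^lh^l)+b^l\big),\qquad l=0,\dots,D-1. \tag{1}$$

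The entries of $W^l$ are $\mathcal N(0,\sigma_w^2/N)$, those of $b^l$ are $\mathcal N(0,\sigma_b^2)$, and $U^l$ is a uniformly random orthogonal matrix. All are independent. When $\delta=1$ the rotations can be absorbed into the weights and biases. We then recover the ensemble of [1], with the input in a random orientation, and we call the network *plain*.

Let $z,z'$ be standard Gaussians with correlation $c$. Following [1], define

$$\mathcal V(q)=\sigma_w^2\,\mathbb E\,\phi(\sqrt q z)^2+\sigma_b^2,\qquad \mathcal C(c)=\frac{\sigma_w^2\,\mathbb E\,\phi(\sqrt{q^*}z)\phi(\sqrt{q^*}z')+\sigma_b^2}{q^*},$$

$$\chi_1=\sigma_w^2\,\mathbb E\,\phi'(\sqrt{q^*}z)^2,\qquad \chi_2=\sigma_w^2\,\mathbb E\,\phi''(\sqrt{q^*}z)^2,$$

where $q^*$ is a fixed point of $\mathcal V$.

**Standing assumptions.** The function $\phi$ is odd and $C^4$, and it is bounded together with its first four derivatives. Also $\sigma_b>0$, the slope $\gamma=\mathcal V'(q^*)$ satisfies $|\gamma|<1$, and $\chi_1>1$. The function $\phi$ and the numbers $\sigma_w,\sigma_b,q^*$ do not depend on $N$.

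For $\tanh$ these assumptions hold throughout the chaotic phase with $\sigma_b>0$. Indeed $0\le x\phi'(x)\phi(x)\le\phi(x)^2$ gives $0\le\gamma\le1-\sigma_b^2/q^*$.

The input is a round $m$-sphere of radius $\sqrt{q^*}$. That is, $h^0(p)=\sqrt{q^*}\,\iota(p)$ for $p\in\mathbb S^m$, where $\iota$ is a linear isometry from $\mathbb R^{m+1}$ into $(\mathbb R^N,\|\cdot\|)$. For a unit vector $\xi\perp p$, let $v^l$ and $a^l$ be the first and second derivatives of $h^l(p\cos\theta+\xi\sin\theta)$ at $\theta=0$. The normal curvature in this direction is

$$\bar\kappa^l(p,\xi)=\min_{\zeta\perp p}\frac{\|a^l+dh^l_p\zeta\|}{\|v^l\|^2}.$$

For $m=1$ this is the extrinsic curvature studied in [1].

Put $\chi=1+\delta(\chi_1-1)$. Mean field theory predicts that each layer multiplies $\|v\|^2$ by $\chi$ and that

$$(\bar\kappa^{l+1})^2=\frac{(\bar\kappa^l)^2}{\chi}+\frac{3\delta\chi_2}{\chi^2},\qquad\text{with fixed point}\qquad \bar\kappa_*^2=\frac{3\chi_2}{\chi(\chi_1-1)}. \tag{2}$$

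At $\delta=1$ this is equation (8) of [1]. We write

$$S=D\log\chi,\qquad H=mS/2,$$

so that the predicted stretch is $e^{S/2}$ and the predicted gain in volume is $e^H$.

## 3 The largest curvature is set by the logarithm of the volume

The following heuristic shows what (2) leaves out. Let $w_i$ be the component of the unit tangent vector seen by neuron $i$, and let $z_i$ be that neuron's input. A layer adds squared curvature in proportion to $\frac1N\sum_i\phi''(z_i)^2w_i^4$. At a typical point the $w_i$ are standard Gaussians, which produces the factor $3$ in (2).

The manifold, however, has about $e^H$ nearly independent tangent vectors. Somewhere, then, one neuron has $w_i^2\approx2H$, and it alone can contribute $4B^2H^2/N$, where

$$B=\sup_x|\phi''(x)|.$$

For $\tanh$, $B=4/(3\sqrt3)$. Our main result says that such a kink does occur, and that no combination of neurons or layers makes an asymptotically sharper one. Define

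$$\boxed{\ \mathcal K^2=\bar\kappa_*^2+\frac{4\sigma_w^2B^2}{\chi^2}\cdot\frac{\delta H^2}{N}\ } \tag{3}$$

**Theorem 1.** *Under the standing assumptions, let $N\to\infty$ while $m\ge1$, $D$ and $\delta$ vary subject to*

$$1/N\le\delta\le1,\qquad S/\log N\to\infty,\qquad H/N\to0. \tag{4}$$

*With probability tending to one, the following hold.*

1. *Uniformly in $(p,\xi)$, $\|h^D\|^2=q^*+o(1)$ and $\|v^D\|=e^{(1+o(1))S/2}$. In particular the volume grows by a factor $e^{(1+o(1))H}$.*
2. *The extreme curvatures are*
$$\min_{p,\xi}\bar\kappa^D=\bar\kappa_*+o(1),\qquad \max_{p,\xi}\bar\kappa^D=(1+o(1))\,\mathcal K.$$
*At any one $(p,\xi)$ chosen in advance, $\bar\kappa^D=\bar\kappa_*+o(1)$.*
3. *The map $h^D$ is an embedding. If $\operatorname{dist}_D$ denotes distance along its image, then for all $p,p'$,*
$$\|h^D(p)-h^D(p')\|\ge c_0\min\{\operatorname{dist}_D(p,p'),\,1/\mathcal K\},$$
*where $c_0>0$ depends only on $\phi,\sigma_w,\sigma_b,q^*$.*

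The proof is in the Supplementary Material (SM).

## 4 Plain networks develop kinks at depth $\sqrt N$

Setting $\delta=1$ in Theorem 1 gives the exact correction to the curvature fixed point of [1].

**Corollary 2.** *For a plain network with $\log N\ll D\ll N/m$, with probability tending to one,*

$$\max_{p,\xi}(\bar\kappa^D)^2=(1+o(1))\left[\frac{3\chi_2}{\chi_1(\chi_1-1)}+\Big(\frac{\sigma_wB\log\chi_1}{\chi_1}\Big)^2\frac{(mD)^2}{N}\right].$$

In this range the mean field curvature is correct everywhere if and only if $mD=o(\sqrt N)$, and the curvature is bounded if and only if $mD=O(\sqrt N)$. Past this scale the largest curvature grows linearly with depth. Equivalently, a fixed curvature budget $K>\bar\kappa_*$ is exhausted at log volume

$$H\sim\frac{\chi_1}{2\sigma_wB}\sqrt{(K^2-\bar\kappa_*^2)\,N}.$$

No fixed choice of nonlinearity and variances satisfying our assumptions improves the order $\sqrt N$.

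## 5 Residual networks achieve the optimal order of log volume

The parameter $\delta$ multiplies the second term of (3), but changes the first by at most a factor $\chi_1$. Spreading the bending over many weak layers therefore suppresses the kinks.

**Corollary 3.** *Let $\delta=1/N$. For every $\epsilon>0$ there is $\eta>0$ with the following property. For all large $N$ and all $1\le m\le\eta^2N/\log N$, there is a depth $D=O(N^2/m)$ at which, with probability at least $1-\epsilon$:*

- *the sphere is embedded in the ball of radius $2\sqrt{q^*}$, and its volume grows by at least $e^{\eta N/4}$;*
- *every normal curvature is within $\epsilon$ of $\bar\kappa_*$;*
- *$\|h^D(p)-h^D(p')\|\ge c_1\min\{\operatorname{dist}_D(p,p'),1\}$ for all $p,p'$, with $c_1>0$ independent of $N$ and $m$.*

*Proof.* Fix a tolerance. For all sufficiently small $\eta$, the conclusions of Theorem 1 hold, with errors and failure probability below that tolerance, whenever $N\ge1/\eta$, $S\ge\eta^{-1}\log N$ and $H\le\eta N$. Otherwise, counterexamples with $\eta\to0$ would form a sequence satisfying (4) and contradicting the theorem. Choose $D$ so that $\eta N/2\le H\le\eta N$. Then $S\ge\eta^{-1}\log N$, $D=O(N^2/m)$, and the second term of (3) is $O(\eta^2)$. ∎

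A standard packing argument shows that the order of the exponent is optimal, for networks or any other maps.

**Proposition 4.** *Suppose an embedded $m$-sphere lies in a ball of radius $R$ in $(\mathbb R^N,\|\cdot\|)$, has normal curvatures at most $K$, and satisfies the last inequality of Corollary 3. Then its volume is at most $e^{CN}$ times that of the input sphere, where $C=C(R,K,c_1,q^*)$.*

*Proof.* A maximal set of points at mutual intrinsic distance at least $1$ is $c_1$-separated in the ambient ball. It therefore has at most $(1+2R/c_1)^N$ elements, and the intrinsic unit balls around them cover the manifold. The Gauss equation bounds the sectional curvature below by $-2K^2$. By Bishop's volume comparison, each of these balls has volume at most $e^{O(Km)}\omega_m$, where $\omega_m$ is the volume of the Euclidean unit $m$-ball. The input sphere has volume at least $(q^*)^{m/2}\omega_m$, and $m<N$. ∎

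Formula (3) also gives the price of this improvement. In the range (4), bounded curvature is equivalent to $\delta=O(N/H^2)$, while $mD\asymp H/\delta$. Within the family (1), the least depth that produces volume $e^H$ at bounded curvature is therefore of order $(H+H^3/N)/m$.

## 6 Discussion

The mean field recursion describes a typical point of a chaotic representation throughout the range we have studied. The most curved point is governed by a second parameter, $\delta H^2/N$. This parameter separates architectures with the same length fixed point and the same phase boundary. At bounded curvature, it stops plain networks at log volume of order $\sqrt N$ and lets residual networks continue to order $N$.

Our results concern the representation $h^D$ at initialization. They do not cover trained networks, nonsmooth or unbounded nonlinearities, or log volumes beyond a small multiple of $N$. We also do not know whether some other random architecture of width $N$ can bring a circle to length $e^{\Omega(N)}$, under the constraints of Corollary 3, in $O(N)$ layers.

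---

# Supplementary Material

Section A collects three probabilistic tools. Section B proves a version of (2) that keeps the contribution of exceptional neurons. Sections C and D bound that contribution from above and below.

We assume (4) throughout. The positive constants $C,c_0$ depend only on $\phi,\sigma_w,\sigma_b,q^*$ and may change between lines. Each $o(1)$ is bounded by a deterministic null sequence, the same for all layers and input points. We have $\delta D\asymp S$ and, for large $N$, $D\le N^2$. Hence every fixed power of $N$ or $D$ is $e^{o(S)}$.

An event is *overwhelming* if its failure probability is at most $e^{-R_NH}$ for some $R_N\to\infty$. We may intersect $e^{O(H)}$ events that share such a bound. Products and functions of vectors are taken coordinatewise.

We use the following fact repeatedly. If $x_0=0$ and $R_j\ge0$ is nondecreasing, then

$$|x_{j+1}|\le(1-c_0\delta)|x_j|+\delta\eta R_j\ \text{ for all }j\le l\quad\Longrightarrow\quad|x_{l+1}|\le\eta R_l/c_0. \tag{5}$$

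## A Concentration of signals in a deep network

### A.1 Averaging over weights and biases

A *signal* is a sequence with deterministic $u^0$ and

$$u^{l+1}=\sqrt{1-\delta}\,u^l+\sqrt\delta\,(W^lf_u^l+\beta_ub^l),$$

where $\beta_u$ is a constant and the *feature vector* $f_u^l$ depends only on $U^l$ and earlier layers. Positions $h^l(p)$ are signals with $\beta=1$, and their derivatives are signals with $\beta=0$. Fixed linear combinations of signals are signals. Define a positive semidefinite bilinear form by $[u,y]_0=\langle u^0,y^0\rangle$ and

$$[u,y]_{l+1}=(1-\delta)[u,y]_l+\delta\big(\sigma_w^2\langle f_u^l,f_y^l\rangle+\beta_u\beta_y\sigma_b^2\big).$$

Write $[u]=[u,u]$.

**Lemma 5.** *For two given signals, with overwhelming probability,*

$$\langle u^l,y^l\rangle=[u,y]_l+o(1)\sqrt{[u]_l[y]_l}$$

*at every $l\le D$ for which $[u]_l,[y]_l\in[e^{-N},e^N]$.*

*Proof.* We first show that for any signal $u$, any $l$ and any $\eta\in(0,1)$,

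$$\mathbb P\big([u]_l\le4,\ \big|\|u^l\|^2-[u]_l\big|>\eta\big)\le Ce^{-c_0\eta^2N}. \tag{6}$$

Given $U^j$ and the earlier layers, $W^jf_u^j+\beta_ub^j$ is a centered isotropic Gaussian vector. For $\delta=1$, (6) is therefore a chi-square bound.

For $\delta<1$, interpolate the increments by independent Brownian bridges. This gives a standard Brownian motion $\mathcal B$ in $\mathbb R^N$ with

$$(1-\delta)^{-l/2}u^l=u^0+\mathcal B(\tau_l),\qquad\|u^0\|^2+\tau_l=(1-\delta)^{-l}[u]_l.$$

Put $T=4(1-\delta)^{-l}$. On the event in (6), $\tau_l\le T-\|u^0\|^2$. The process $\|u^0+\mathcal B(t)\|^2-\|u^0\|^2-t$ is a martingale. At time $T-\|u^0\|^2$ it is the sum of a Gaussian of variance at most $T^2/N$ and a centered $\chi^2_N$ variable multiplied by at most $T/N$. By Doob's exponential maximal inequality, its absolute value stays below $\eta T/4$ up to that time, except with probability $Ce^{-c_0\eta^2N}$. This proves (6).

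Apply (6) with $\eta=(H/N)^{1/4}$ to all signals $2^{-i}u\pm2^{-j}y$ with integers $|i|,|j|\le N$, and to all $l\le D$. For a given $l$, choose $i,j$ with $4^{i-1}<[u]_l\le4^i$ and $4^{j-1}<[y]_l\le4^j$, and polarize. ∎

### A.2 Averaging over neurons

**Lemma 6.** *Let $u_1,u_2,u_3$ have norms at most $C$ and be independent of a uniformly random orthogonal $U$. Let $F:\mathbb R^3\to\mathbb R$ be continuous with at most quadratic growth. With overwhelming probability,*

$$\frac1N\sum_iF\big((Uu_1)_i,(Uu_2)_i,(Uu_3)_i\big)=\mathbb EF(G)+o(1),$$

*where $G$ is centered Gaussian with covariance $\langle u_j,u_k\rangle$. The estimate is uniform if $F$ is jointly continuous in an additional parameter from a compact set, with a common growth bound.*

*Proof.* Express the $u_j$ in an orthonormal frame of three vectors. The image of this frame under $U$ has the law of $\Gamma(\Gamma^T\Gamma/N)^{-1/2}$, where $\Gamma$ is an $N\times3$ standard Gaussian matrix.

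The Wasserstein distance $W_2$ between the empirical law of the rows of $\Gamma$ and $\mathcal N(0,I_3)$ has mean $o(1)$. It is also an $N^{-1/2}$-Lipschitz function of $\Gamma$. By Gaussian concentration [13] and $H=o(N)$, it is $o(1)$ with overwhelming probability. Then $\Gamma^T\Gamma/N=I+o(1)$, so the empirical law in the lemma is within $W_2$ distance $o(1)$ of the law of $G$.

Convergence in $W_2$ implies convergence of integrals of continuous functions of quadratic growth. Uniformity follows by passing to subsequences along which the covariance and the parameter converge. ∎

### A.3 A crude bound on derivatives

Extend $h^l$ to $p\in\mathbb R^{m+1}$ by the same formulas.

**Lemma 7.** *With probability tending to one, the derivatives of orders $1,2,3$ of every $h^l$, $l\le D$, have operator norm at most $e^{CS}$ on the closed unit ball.*

*Proof.* For $2\le r\le N$ and $X_t=u+\mathcal B(t)$, Itô's formula gives

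$$\frac{d}{dt}\mathbb E\|X_t\|^r=\frac{r(N+r-2)}{2N}\,\mathbb E\|X_t\|^{r-2}\le r\,(\mathbb E\|X_t\|^r)^{1-2/r}.$$

Hence $(\mathbb E\|X_t\|^r)^{2/r}\le\|u\|^2+2t$. Write $|u|_r=(\mathbb E\|u\|^r)^{1/r}$. By Minkowski's inequality, a signal with $\beta_u=0$ satisfies

$$|u^{l+1}|_r^2\le|u^l|_r^2+2\delta\sigma_w^2|f_u^l|_r^2.$$

Take $u^l=d^kh^l_p(\xi_1,\dots,\xi_k)$, with $k\le4$ and $|\xi_j|\le1$. By the chain rule, $\|f_u^l\|$ is at most $C\|u^l\|$ plus $CN^{3/2}$ times a sum of products of norms of lower derivatives, with total order $k$ in each product. Induction on $k$, with $r=N/k$ and Hölder's inequality, gives $|u^l|_{N/k}\le e^{CS}$.

For $k\le3$, regard $u^l$ as a random field indexed by $(p,\xi_1,\dots,\xi_k)$ in a product of unit balls. Its increments have $L^{N/4}$ norm at most $e^{CS}$ times the distance. The index set has $2^{-j}$-nets of size $n_j\le(C2^j)^{4(m+1)}$, and $n_j^{4/N}\le C2^{j/2}$ because $m=o(N)$. Chaining along these nets gives

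$$\mathbb E\sup\|u^l\|\le Ce^{CS}\sum_{j\ge0}2^{-j}n_j^{4/N}\le Ce^{CS}.$$

Markov's inequality and a union bound over $l$ finish the proof, after increasing $C$. ∎

## B Derivation of the evolution equations at finite width

Let $z^l=U^lh^l$, $\hat v^l=v^l/\|v^l\|$ and $w^l=U^l\hat v^l$. If $v^l=0$, take $\hat v^l$ to be a fixed unit vector. Let $M\le\log N$ be a cutoff that tends to infinity sufficiently slowly. Put $\lambda=\chi^{-1/2}$ and

$$E_l=\big\|\phi''(z^l)\big((w^l)^2-M\big)_+\big\|^2,\qquad Z_l=\sum_{j<l}\lambda^{l-1-j}\big\|\big((w^j)^2-M\big)_+\big\|^2.$$

Since $\|w^l\|=1$ and $1-\lambda\asymp\delta$, we always have $E_l\le B^2N$ and $\delta Z_l\le CN$.

**Proposition 8.** *Fix $\epsilon\in(0,1)$. With probability tending to one, the following hold for all $l\le D$, all $(p,\xi)$ and all $p'$.*

*(a) $\|h^l\|^2=q^*+o(1)$, $\langle h^l,\hat v^l\rangle=o(1)$ and $c_0\le\|v^l\|=\chi^{l/2}e^{o(S)}$. For $l<D$, $\|v^{l+1}\|\le C\|v^l\|$.*

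*(b) If $|p-p'|\ge e^{-2S}$, then $\|h^D(p)-h^D(p')\|\ge c_0\min\{\|h^l(p)-h^l(p')\|,1\}$.*

*(c) If $|p-p'|\ge e^{-(1-\epsilon)S/2}$, then $\langle h^{D-1}(p),h^{D-1}(p')\rangle=c^*q^*+o(1)$, where $c^*$ is the fixed point of $\mathcal C$ in $(0,1)$.*

*(d) $\|a^l\|^2/\|v^l\|^4\le(1+o(1))\big(\bar\kappa_*^2+\lambda^l/q^*+\delta\sigma_w^2B^2Z_l/\chi^2\big)$.*

*(e) $(\bar\kappa^D)^2\ge(1-o(1))\big(\bar\kappa_*^2+\delta\sigma_w^2E_{D-1}/\chi^2\big)$.*

In B.1–B.3 the inputs are fixed, and we work on the overwhelming events of Lemmas 5 and 6. The inductions keep every bracket to which we apply Lemma 5 between $e^{-CS}$ and $e^{CS}$, which is within the range of that lemma. In B.4 we pass to all inputs.

### B.1 Propagation of one point

While $[h]_l$ lies in a small neighborhood of $q^*$, the two lemmas give

$$[h]_{l+1}=(1-\delta)[h]_l+\delta\big(\mathcal V([h]_l)+o(1)\big).$$

Since $|\gamma|<1$ and $[h]_0=q^*$, induction using (5) gives $[h]_l=q^*+o(1)$. The same then holds for $\|h^l\|^2$.

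### B.2 Propagation of tangents and chords

We treat two cases together. For a tangent, put $y=h(p)$, $u=v$ and $\Delta=0$. For a chord with $|p-p'|\ge e^{-3S}$, put $y=\frac12(h(p)+h(p'))$, $u=h(p)-h(p')$ and $\Delta=\|u\|$. In both cases $[y,u]_0=0$. With $\hat u=u/\|u\|$,

$$\frac{f_u}{\|u\|}=\frac{\phi(Uy+\frac\Delta2U\hat u)-\phi(Uy-\frac\Delta2U\hat u)}{\Delta},$$

interpreted by continuity at $\Delta=0$. Let $\rho=\langle y,\hat u\rangle$. Lemma 6, with parameter $\Delta$, gives

$$\sigma_w^2\langle f_y,f_u\rangle=\gamma\langle y,u\rangle+o(\|u\|),\qquad\sigma_w^2\|f_u\|^2=\big(\chi_1+O(\Delta+|\rho|)+o(1)\big)\|u\|^2. \tag{7}$$

For the first identity in the chord case, let $q_1,q_2$ be the squared norms of the endpoints. The Gaussian average is then $\frac12(\mathcal V(q_1)-\mathcal V(q_2))$, while $\langle y,u\rangle=\frac12(q_1-q_2)$. In the tangent case the Gaussian average is $\mathcal V'(\|h\|^2)\langle h,v\rangle$. The second identity follows from Taylor's formula and $\|y\|^2=q^*-\Delta^2/4+o(1)$.

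Fix a small $r>0$. For a chord, consider at first only the layers before $[u]$ exceeds $r^2$. If $|\rho|\le r$ through layer $l$, then (7) and $\chi_1>1$ show that $[u]$ is nondecreasing through layer $l+1$. Also

$$|[y,u]_{j+1}|\le\big(1-\delta(1-|\gamma|)\big)|[y,u]_j|+\delta\,o(1)[u]_j^{1/2},\qquad j\le l.$$

By (5) and Lemma 5, $\rho=o(1)$ at layer $l+1$, which closes the induction. For a tangent we obtain

$$[v]_{l+1}=\chi(1+o(\delta))[v]_l,\qquad[v]_0=q^*, \tag{8}$$

and (a) follows. For a chord, $[u]$ increases by a factor $\chi(1+O(r\delta))$ per layer until it exceeds $r^2$.

To follow the chord further, use the Hermite expansion $\mathcal C(c)=\sum_k\pi_kc^k$. The $\pi_k$ are nonnegative and sum to one. We have $\pi_0>0$, all other even coefficients vanish, and $\sum k\pi_k=\chi_1>1$. Thus $\mathcal C$ is increasing on $[-1,1]$, strictly convex on $[0,1]$, and above the diagonal on $[-1,0]$. It has a unique fixed point $c^*<1$, which is positive, and $\mathcal C'(c^*)<1$.

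Put $c_r=1-r^2/(2q^*)$, which exceeds $c^*$ for small $r$. By compactness there is $\alpha_r>0$ with

$$0\le\frac{\mathcal C(c)-c^*}{c-c^*}\le1-\alpha_r\qquad\text{on }[-1,c_r].$$

Extend $\mathcal C$ as a constant below $-1$. By Lemmas 5 and 6, $c_l=1-[u]_l/(2q^*)$ obeys

$$c_{l+1}=(1-\delta)c_l+\delta\big(\mathcal C(c_l)+o(1)\big).$$

Once $c_l$ is below $c_r$ it stays there, because $\mathcal C(c_r)<c_r$. Together with the earlier monotonicity of $[u]$, this proves (b).

For (c), take $r$ small in terms of $\epsilon$. Then $[u]$ exceeds $r^2$ within $(1-\epsilon/2)D$ layers. Afterwards $|c_{l+1}-c^*|\le(1-\alpha_r\delta)|c_l-c^*|+o(\delta)$. Since $\delta D\to\infty$, we get $c_{D-1}=c^*+o(1)$.

### B.3 Propagation of curvature

Fix $\zeta\perp p$ with $|\zeta|\le e^{CS}$. In this subsection $a$ denotes the signal $a^l+dh^l_p\zeta$, and $R=\|a\|+\|v\|^2$. Its feature vector is

$$f_a=\phi'(z)\,Ua+\|v\|^2\phi''(z)w^2=f_{\rm bulk}+f_{\rm tail},\qquad f_{\rm tail}=\|v\|^2\phi''(z)(w^2-M)_+.$$

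For fixed $M$, the coordinates of $f_{\rm bulk}/R$ are continuous functions of $(z,w,Ua/R)$ and of the parameter $\|v\|^2/R$, with linear growth. Apply Lemma 6 and let $M\to\infty$ slowly. If $(\mathsf h,\mathsf v,\mathsf a)$ is a centered Gaussian vector whose covariance is the Gram matrix of $(h,v,a)$, we get

$$\|f_{\rm bulk}\|^2=\mathbb E\big(\phi'(\mathsf h)\mathsf a+\phi''(\mathsf h)\mathsf v^2\big)^2+o(R^2),\qquad\|f_{\rm bulk}\mathbf 1_{w^2>M}\|=o(R).$$

For the second estimate, dominate the indicator by a continuous cutoff. It implies $\langle f_{\rm bulk},f_{\rm tail}\rangle=o(R^2+\|v\|^4E_l)$.

By (a), we may compute the expectation as if $\mathsf h$ had variance $q^*$ and were independent of $\mathsf v$, at a cost of $o(R^2)$. Put $\chi_3=\sigma_w^2\mathbb E(\phi'^2)''(\mathsf h)$. Gaussian integration by parts gives the three terms of the square, multiplied by $\sigma_w^2$, as

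$$\chi_1\|a\|^2+\chi_3\langle h,a\rangle^2,\qquad\chi_3\langle h,a\rangle\|v\|^2,\qquad3\chi_2\|v\|^4.$$

Note that $\chi_2>0$, since $\phi$ is bounded and nonconstant. With $P=\langle h,a\rangle+\|v\|^2$, it follows that

$$\sigma_w^2\|f_a\|^2=\big(1+o(1)+O(|P|/R)\big)\Big(\chi_1\|a\|^2+(3\chi_2+\sigma_w^2E_l)\|v\|^4\Big). \tag{9}$$

We next show that $P=o(R)$. Lemma 6 applies without truncation to

$$\langle f_h,f_a\rangle+\|f_v\|^2=\frac1N\sum_i\Big((\phi\phi')(z_i)(Ua)_i+\|v\|^2(\phi\phi')'(z_i)w_i^2\Big).$$

Since $\gamma=\sigma_w^2\mathbb E(\phi\phi')'(\mathsf h)$, this quantity multiplied by $\sigma_w^2$ equals $\gamma P+o(R)$. Let $P_l=[h,a]_l+[v]_l$. Then $P_0=0$, $P=P_l+o(R)$, and

$$P_{l+1}=(1-\delta+\delta\gamma)P_l+\delta\,o(R).$$

As long as $|P|/R$ is below a small constant, (9) shows that $[a]$ is nondecreasing. So is $[a]^{1/2}+[v]$, which equals $(1+o(1))R$. By (5), $P=o(R)$ at the next layer, and hence by induction at all layers.

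Combining (8) and (9), the ratio $K_l=[a]_l/[v]_l^2$ satisfies the finite width form of (2):

$$K_{l+1}=\frac{1+o(\delta)}{\chi}K_l+(1+o(1))\frac{\delta}{\chi^2}\big(3\chi_2+\sigma_w^2E_l\big). \tag{10}$$

The coefficient of $K_l$ is at most $\lambda$. When (10) is iterated, the terms containing $\chi_2$ sum to at most $(1+o(1))\bar\kappa_*^2$, with asymptotic equality at $l=D$. Taking $\zeta=0$, so that $K_0=1/q^*$, gives (d). For any $\zeta$, keeping only the $\chi_2$ terms and the term $E_{D-1}$ bounds $\|a^D+dh_p^D\zeta\|^2/\|v^D\|^4$ below by the right side of (e).

### B.4 From fixed inputs to the whole manifold

Take nets of mesh $e^{-C'S}$ in the sets of pairs $(p,p')$ and triples $(p,\xi,\zeta)$ considered above, including a net of the triples with $\zeta=0$. They have $e^{O(mS)}=e^{O(H)}$ points, so all the estimates hold on them simultaneously. For (c), use $\epsilon/2$ on the net.

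By Lemma 7, for $C'$ large enough, moving to a nearby net point changes $h^l$, $v^l$ and $a^l+dh^l\zeta$ by less than any prescribed $e^{-CS}$. On the nets $\|v^l\|\ge c_0$, and chords have length at least $c_0e^{-3S}$. The estimates therefore extend to all inputs, including those that involve $E_l$ and $Z_l$.

Finally, the vector $\zeta$ that attains the minimum in the definition of $\bar\kappa^D$ satisfies $c_0|\zeta|\le\|dh^D\zeta\|\le\|a^D\|\le e^{CS}$. It is thus among those considered, which gives (e). This proves Proposition 8 and part 1 of Theorem 1. ∎

## C Upper bound on curvature

### C.1 A net of the right size

The sharp constant requires a much smaller net than that of B.4. By (d) and $\delta Z_l\le CN$,

$$\|a^l\|\le C\sqrt N\,\|v^l\|^2. \tag{11}$$

The covariant Hessian of $h^l$ on $\mathbb S^m$ has diagonal values $a^l$. By polarization, (11) and (a), its norm is at most $\chi^le^{o(S)}$. If $p$ moves at unit speed and $\xi$ is parallel transported, then $h^l$ and $\hat v^l$ move at speed at most $e^{S/2+o(S)}$. If $\xi$ moves at unit speed with $p$ fixed, then $\hat v^l$ moves at speed at most $e^{o(S)}$.

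The sphere $\mathbb S^m$ has $r$-nets of size $(C/r)^m$. Cover the base points at scale $e^{-S/2-o(S)}$, and the directions above each at scale $e^{-o(S)}$. We obtain a deterministic set $\mathcal P$ of pairs $(p,\xi)$ with

$$|\mathcal P|\le e^{(1+o(1))H}. \tag{12}$$

On the event of Proposition 8, every $(p,\xi)$ has a representative in $\mathcal P$ at which all the vectors $h^l$ and $\hat v^l$ differ from their values at $(p,\xi)$ by at most $N^{-10}$. Each $Z_l$ then differs by $o(1)$.

### C.2 A large sum is dominated by one neuron

The next estimate is an instance of the single large jump principle for heavy tails [12].

**Lemma 9.** *Let $g_1,\dots,g_n$ be independent standard Gaussians, and let $s_k\in[0,1]$ and $\epsilon\in(0,1)$. Put $X_k=s_kg_k^4\mathbf 1_{g_k^2>M/2}$ and $\eta_M=\mathbb E\big[g_1^4e^{(1-\epsilon)g_1^2/2}\mathbf 1_{g_1^2>M/2}\big]$. For every $t>0$,*

$$\mathbb P\Big(\sum_kX_k>t^2+\eta_M\sum_ks_k\Big)\le(n+1)e^{-(1-\epsilon)t/2}.$$

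*Proof.* Let $Y_k=\min\{X_k,t^2\}$ and $\nu=(1-\epsilon)/(2t)$. Then $\nu Y_k\le\nu t\sqrt{X_k}\le(1-\epsilon)g_k^2/2$. From $e^x\le1+xe^x$ we get $\mathbb Ee^{\nu Y_k}\le e^{\nu s_k\eta_M}$. Markov's inequality bounds the stated probability, with $Y_k$ in place of $X_k$, by $e^{-\nu t^2}$. Also $\mathbb P(X_k\ne Y_k)\le\mathbb P(g_k^2>t)\le e^{-t/2}$. ∎

For fixed $(p,\xi)$ the vectors $w^0,\dots,w^{D-1}$ are independent and uniform on the unit sphere, since each $U^j$ is independent of the earlier layers. Write $w^j=g^j/\|g^j\|$ with independent standard Gaussian vectors $g^j$. With overwhelming probability all $\|g^j\|=1+o(1)$, and then

$$\big((w^j_i)^2-M\big)_+^2\le(1+o(1))(g_i^j)^4\mathbf 1_{(g_i^j)^2>M/2}.$$

Apply Lemma 9 with weight $\lambda^{l-1-j}$ on each coordinate of $g^j$. The weights sum to $O(N/\delta)$, and $\eta_M\to0$ for fixed $\epsilon$. Apart from the overwhelming event just used, with failure probability at most $2ND^2e^{-(1-\epsilon)t/2}$,

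$$\delta Z_l\le(1+o(1))\frac{\delta t^2}{N}+o(1)\qquad\text{for all }l\le D. \tag{13}$$

First take $\epsilon<1/2$ and $t=2(1+2\epsilon)H$. Since $(1-\epsilon)(1+2\epsilon)>1$, (12) allows a union bound over $\mathcal P$. So (13) holds everywhere, with probability tending to one. Substitute in (d) and let $\epsilon\to0$:

$$\max\bar\kappa^D\le(1+o(1))\mathcal K,\qquad\max_{l\le D}\max\bar\kappa^l\le C\mathcal K. \tag{14}$$

Next take $t=N^{1/4}$ at a single $(p,\xi)$. This gives

$$\max_{l\le D}\delta Z_l=o(1)\quad\text{with probability }1-o(1/N). \tag{15}$$

By (d) and (e), the curvature at that point is $\bar\kappa_*+o(1)$. Since (e) holds everywhere, the minimum curvature is also $\bar\kappa_*+o(1)$.

### C.3 Distant parts of the manifold stay apart

By (14), a geodesic of length $s\le1/(C\mathcal K)$ in any layer has a chord of length at least $s/2$. Put $s_0=c_0/\mathcal K$ with $c_0$ small. This settles part 3 of Theorem 1 when $\operatorname{dist}_D(p,p')\le s_0$.

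Otherwise $|p-p'|\ge e^{-2S}$, by (a) and $\mathcal K\le C\sqrt N$. Let $l$ be the first layer at which $\operatorname{dist}_l(p,p')>s_0$. If $l>0$, then (a) gives $\operatorname{dist}_l(p,p')\le Cs_0$, so the chord at layer $l$ has length at least $s_0/2$. The same holds if $l=0$, because the input is a round sphere. By (b), the chord at layer $D$ is at least a constant multiple of $1/\mathcal K$. Thus $h^D$ is an injective immersion, and part 3 is proved.

## D Lower bound on curvature

Fix a small $\epsilon>0$. We find a point at which one neuron of the last layer sees a tangent component close to $\sqrt{2H}$, just as its input passes a point where $|\phi''|$ is close to $B$. In this section $h,v,a$ refer to layer $D-1$, and are independent of $U^{D-1}$.

### D.1 Many gently curved arcs with nearly orthogonal tangents

Let $\psi=\|a\|/\|v\|^2$, a function on the unit tangent bundle of $\mathbb S^m$ with its invariant probability measure. By (15), Fubini's theorem and (d), with probability tending to one we have $\psi\le C$ outside a set of measure $1/N$. By (11), $\psi\le C\sqrt N$ everywhere. So $\int\psi\le C$.

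Motion along great circles preserves the measure. By the maximal ergodic inequality, the set where some forward average of $\psi$ exceeds $C_1$ has measure at most $C_1^{-1}\int\psi$, and likewise for backward averages. For a suitable constant $C_1$, at least half of all pairs $(p,\xi)$ therefore satisfy

$$\Big|\int_0^\theta\psi\,d\theta'\Big|\le C_1|\theta|\quad\text{for every }\theta$$

along their great circle. Call these pairs *tame*.

Along a great circle, $|\partial_\theta\|v\|^{-1}|\le\psi$. At a tame pair this gives $\|v(\theta)\|\le2\|v(0)\|$ whenever $|\theta|\,\|v(0)\|\le1/(2C_1)$. Let $\Phi(s)$ be the image of the great circle, parametrized by $s=\theta\|v(0)\|$. Integrating $\|a\|=\psi\|v\|^2$ yields

$$\|\Phi'(s)-\hat v\|\le4C_1|s|\qquad\text{for }|s|\le1/(2C_1). \tag{16}$$

Choose a maximal family of tame pairs whose base points are $3e^{-(1-\epsilon)S/2}$-separated. The base points of tame pairs have measure at least $1/2$, and a cap of radius $r$ has measure at most $(Cr)^m$. So the family has $n\ge e^{(1-2\epsilon)H}$ members. Let $\Phi_i$ be their arcs and $\hat v_i$ their unit tangents.

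By (a), the arcs in (16) have input length at most $e^{-S/2+o(S)}$. Hence (c) applies to points on different arcs, and gives

$$\big\langle\Phi_i(s)-\Phi_i(0),\ \Phi_j(s)-\Phi_j(0)\big\rangle=o(1),\qquad i\ne j.$$

Divide by $s^2$, use (16), and let $s\to0$ slowly. We obtain $\langle\hat v_i,\hat v_j\rangle=o(1)$, uniformly in $i\ne j$.

### D.2 One neuron makes a kink

Condition on the first $D-1$ layers. The first row of $U^{D-1}$ is the direction of a standard Gaussian vector $g$, so

$$(U^{D-1}u)_1=X(u)/\|g\|,\qquad X(u)=\sqrt N\,\langle g,u\rangle.$$

Here $X$ is a centered Gaussian process with covariance $\langle\cdot,\cdot\rangle$, and $\|g\|\to1$ in probability.

We have $\mathbb E(X(\hat v_i)-X(\hat v_j))^2\ge2-o(1)$ for $i\neq j$. The Sudakov–Fernique comparison with independent Gaussians [13] gives $\mathbb E\max_iX(\hat v_i)\ge(1-o(1))\sqrt{2\log n}$. By Gaussian concentration, with probability tending to one some $i$ satisfies

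$$X(\hat v_i)\ge(1-2\epsilon)\sqrt{2H}. \tag{17}$$

Union bounds over $\mathcal P$ and $\mathcal P\times\mathcal P$ give two more estimates, valid with probability tending to one at all points and directions:

$$X(\hat v)^2+X(h)^2/q^*\le(2+o(1))H, \tag{18}$$

$$|X(\hat v)-X(\hat v')|\le3\sqrt H\,\|\hat v-\hat v'\|+o(1). \tag{19}$$

For (18) we use that $\hat v$ and $h/\sqrt{q^*}$ are orthonormal up to $o(1)$, together with the tail $e^{-t/2}$ of a chi-square variable with two degrees of freedom. Passing from $\mathcal P$ to arbitrary points changes $X$ by at most $2N^{-19/2}$.

By (17) and (18), $|X(\Phi_i(0))|\le C_2\sqrt{\epsilon H}$ for a constant $C_2$. Consider the arc $|s|\le(C_2+1)\sqrt\epsilon$. By (16) and (19), its unit tangent satisfies

$$X(\hat v(s))\ge(1-C\sqrt\epsilon)\sqrt{2H}$$

throughout. In particular $\frac{d}{ds}X(\Phi_i(s))\ge\sqrt H$ when $\epsilon$ is small. So $X(\Phi_i(s))$ takes every value in $[-\sqrt{\epsilon H},\sqrt{\epsilon H}]$ on this arc.

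Fix $x_0$ with $|\phi''(x_0)|\ge(1-\epsilon)B$. Since $H\to\infty$, some point of the arc has $z_1^{D-1}=x_0$. At that point, using $M=o(H)$,

$$E_{D-1}\ge\frac{\phi''(x_0)^2\big((w_1^{D-1})^2-M\big)_+^2}{N}\ge(1-C\sqrt\epsilon)\,\frac{4B^2H^2}{N}.$$

Estimate (e) holds at all points simultaneously, so it applies at this one. Letting $\epsilon\to0$ gives $\max\bar\kappa^D\ge(1-o(1))\mathcal K$. Together with (14), this completes the proof of Theorem 1. ∎
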